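# When Is a Subgraph Generated Network an Exponential Random Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph generated model (SUGM) forms a network as the union of independently generated links and small connected subgraphs. Chandrasekhar and Jackson put it in exponential form using the numbers of subgraphs generated, which are not observed. We ask when the observed network is, up to vanishing total variation distance, an exponential random graph model (ERGM) in finitely many subgraph counts. We assume that there are no covariates, that a nonvanishing share of links forms directly, and that the density is bounded away from one.

Suppose that links and triangles each supply a nonvanishing share of the network and that average degree is of order $n^\gamma$. Then the answer is yes for every $\gamma\in[0,1]$ except $\gamma=1/2$, where the distance to all ERGMs of bounded order tends to one. The same holds with any one clique or ring in place of the triangle, at its own exponent. Above an explicit density, every finite list of subgraphs gives an ERGM. At degree of order one, if every subgraph supplies a nonvanishing share, the model is an ERGM exactly when no subgraph has a cut node.

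JEL Classification Codes: C01, C51, D85.

Keywords: Random Networks, Subgraph Generated Models, Exponential Random Graph Models, Sufficient Statistics, Observational Equivalence

## 1. Introduction

> ...the object of statistical methods is the reduction of data.
>
> *R. A. Fisher, 1922.*

A researcher who finds many triangles in a social network can explain them in two ways. Perhaps groups of three met and formed all their relationships at once. Or perhaps pairs added and dropped relationships one at a time, with payoffs that depended on the surrounding links. Chandrasekhar and Jackson (2014), henceforth CJ, develop both accounts. The first leads to a subgraph generated model (SUGM). The second leads to an exponential random graph model (ERGM), in which the log probability of a network is linear in its subgraph counts. Could a single large network tell the two apart?

Two known results come close to this question. By Hammersley and Clifford (1971), every positive distribution has an exponential form, but that form may involve subgraphs of unbounded size. Theorem 3 of CJ writes a SUGM as a statistical ERGM (SERGM) with few statistics, but these count the subgraphs that were generated, which the researcher cannot see. Neither result says whether a fixed, finite list of *observed* counts describes the network.

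We study this question for SUGMs without covariates, in which a nonvanishing share of links forms directly and the density is bounded away from one. We call the generated subgraphs other than links *motifs*. There are four contributions.

- First, every such SUGM that is dense enough is an ERGM of bounded order, up to a total variation error smaller than any prescribed power of $n$ (Theorem 1). For triangles, "dense enough" means degree at least $n^{1/2+\varepsilon}$. Almost every observed triangle is then incidental, and the likelihood sums over exponentially many explanations. The motifs may supply any fixed share of the links below one.

- Second, we find where the representation fails. Take one clique or ring that supplies a nonvanishing share of links, and degree of order $n^\gamma$. There is exactly one exponent at which the SUGM is not an ERGM (Theorems 1–3). For triangles it is $\gamma=1/2$.

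- Third, we classify all lists of motifs at degree of order one, when each motif supplies a nonvanishing share (Theorem 4). The SUGM is an ERGM if no motif has a cut node. Otherwise it is not even a SERGM in finitely many subgraph counts, whatever the reference distribution.

- Fourth, we translate these results into statements about when CJ's two accounts of network formation are observationally equivalent (Corollary 2).

Earlier work on SUGMs concerns their structure (Bollobás, Janson, and Riordan, 2011) and their identification and estimation (Chandrasekhar and Jackson, 2016). The closest work on the likelihood of such a model that we know of is in two papers.

Wee and Mao (2025) express the log likelihood ratio of a planted matching through signed subgraph counts, in the tradition of Janson (1994). Their main theorems concern models contiguous to an Erdős–Rényi graph, with a parameter small enough for a cluster expansion to converge. Theorem 1 needs neither condition. Bresler, Guo, and Polyanskiy (2023) study links and triangles at constant density, and reverse the addition of triangles to obtain reductions between planted problems. We also run formation backwards, in order to evaluate the likelihood.

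Ding and Fang (2024) approximate dense ERGMs by simpler ERGMs. Forsström, Gantert, and Steif (2024) ask the converse of our question: which given random sets are unions of independent pieces?

## 2. Preliminaries and Examples

We write $v(F)$ and $e(F)$ for the numbers of nodes and links of a graph $F$. A graph is identified with its set of links unless its nodes are specified. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the number of nodes $n$.

### 2.1. Links and triangles

Let each link form with probability $p_L$ and each triangle with probability $p_T$, independently. Let $g$ be their union. The probability of $g$ is proportional to
$$
\Big(\frac{p_L}{1-p_L}\Big)^{e(g)}\sum_{\mathcal T}\Big(\frac{p_T}{1-p_T}\Big)^{|\mathcal T|}p_L^{-e(\cup\mathcal T)},\tag{2.1}
$$
where $\mathcal T$ ranges over the sets of triangles in $g$.

Suppose that $j$ triangles share one link, and that they share no link with any other triangle. Call this a *book* with $j$ pages. With $\xi=p_T/((1-p_T)p_L^3)$, the book contributes to the sum the factor
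$$
1+\sum_{i=1}^j\binom ji\xi^ip_L^{\,i-1}.\tag{2.2}
$$
If $\xi\asymp1$ and $p_L\to0$, the logarithm of this factor is $\log(1+j\xi)+o(1)$. The pages compete to explain their common link. No finite list of subgraph counts reproduces this competition, since every such count in a book is a polynomial in $j$.

### 2.2. Three regimes

Here is an informal guide to the results. Let $p_L\asymp d/n$ and $p_T\asymp d/n^2$, so that degrees are of order $d$. A link then lies in about $d^2/n$ incidental triangles, and $\xi\asymp n/d^2$.

When $d$ is well below $\sqrt n$, large books do not occur, so an ERGM can forbid them. When $d$ is well above $\sqrt n$, all links lie in nearly the same number of triangles, and one can expand around that number. When $d\asymp\sqrt n$, books of every fixed size are common, and neither approach works.

## 3. Definitions

### 3.1. SUGMs

Fix a finite nonempty list $\mathcal H$ of connected graphs with at least three nodes, the motifs. Let $h$ be the largest number of links in a motif. On $n$ nodes, each link forms with probability $p_L$ and each copy of $H\in\mathcal H$ with probability $p_H$, all independently. These probabilities may depend on $n$.

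Let $Q$ be the law of the union, and let $q$ be the probability that a given pair is linked in it. **Throughout we assume** that, for some fixed $c>0$,
$$
p_L\ge cq,\qquad 0<q\le1-c.\tag{3.1}
$$
A motif is *active* if $p_H\asymp qn^{2-v(H)}$. This says that it supplies a nonvanishing share of the links.

The *2-density* of $H$ is
$$
m(H)=\max_{J\subset H,\ v(J)\ge3}\frac{e(J)-1}{v(J)-2}.
$$
The motif is *2-balanced* if $J=H$ attains the maximum, and *strictly 2-balanced* if no other $J$ does. Cliques and rings (cycles) are strictly 2-balanced. Put $a=\max_{H\in\mathcal H}m(H)\ge1$.

### 3.2. ERGMs and SERGMs

Let $S_F(g)$ be the number of copies of $F$ in $g$. The graph $F$ need not be connected. An *ERGM of order $R$* is a distribution
$$
P(g)\propto\exp\Big(\sum_{F:\,e(F)\le R}\beta_FS_F(g)\Big),
$$
with coefficients that may depend on $n$. Equivalently, $\log P$ is a polynomial of degree at most $R$ in the link indicators that is invariant under relabeling the nodes.

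A *SERGM of order $R$* draws these counts from an arbitrary distribution and then draws a network uniformly given the counts. This class contains the ERGMs of order $R$.

A sequence of SUGMs is *representable* if, for every $M$, there are an $R$ and ERGMs $P_n$ of order $R$ with $d_{TV}(P_n,Q)=O(n^{-M})$. In that case finitely many counts carry all the information in the network: given them, it is asymptotically uniform.

## 4. SUGMs That Are ERGMs

### 4.1. Dense networks

**Theorem 1 (Representation at High Density).** *Suppose that $nq^{a}\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. Then the SUGM is representable. The order needed for accuracy $O(n^{-M})$ depends only on $\mathcal H$, $\varepsilon$ and $M$.*

The theorem covers every list of motifs at constant density. It also covers every list of stars or other trees once the degree is at least $n^\varepsilon$.

The proof adds motifs in continuous time and builds an approximate solution of the forward equation whose logarithm is a polynomial. Comparing an evolving law with an explicit approximate solution is the idea behind Yau's (1991) method. Here the coefficients solve a finite system of differential equations. Taken in the right order, these equations are linear, apart from one Riccati system that we solve. Running the process backwards then shows that the formula is accurate for *every* network whose extension counts, in the sense of Spencer (1990), are typical. That step uses the differential equation method (Wormald, 1999). Finally, a polynomial penalty excludes all other networks.

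### 4.2. Sparse networks

**Theorem 2 (Representation at Low Density).** *Fix $\varepsilon>0$. Suppose that each motif $H$ satisfies one of the following:*

*(i) $H$ is 2-balanced and $nq^{m(H)}\le n^{-\varepsilon}$;*

*(ii) $H$ has no cut node and $nq\le n^{1/(2h)}$.*

*Then the SUGM is representable.*

This is the easier direction. Overlapping copies of motifs form clusters of bounded size, so the Hammersley–Clifford expansion can be cut off.

## 5. SUGMs That Are Not ERGMs

### 5.1. The critical density

**Theorem 3 (Separation at the Critical Density).** *Let $\mathcal H=\{H\}$, where $H$ is active, is strictly 2-balanced, and contains a cycle. Suppose that $nq^{m(H)}\asymp1$. Fix $R$, and let $\log P_n$ be any polynomial of degree at most $R$ in the link indicators, invariant or not. Then $d_{TV}(P_n,Q)\to1$.*

Theorems 1–3 together give the following.

**Corollary 1.** *Let the only motif be an active clique or ring on $r\ge3$ nodes, and let $nq\asymp n^\gamma$ with $\gamma\in[0,1]$. The SUGM is representable if and only if $\gamma\ne\gamma^*$, where*
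$$
\gamma^*=\frac{r-1}{r+1}\ \text{ for the clique},\qquad \gamma^*=\frac1{r-1}\ \text{ for the ring}.
$$
*For links and triangles, $\gamma^*=1/2$.*

### 5.2. Bounded average degree

**Theorem 4 (The Cut Node Criterion).** *Suppose that $nq\asymp1$ and that every motif is active. If no motif has a cut node, the SUGM is representable. If some motif has a cut node, then $d_{TV}(P_n,Q)\to1$ for every $R$ and every sequence $P_n$ of SERGMs of order $R$.*

So at bounded average degree, any mixture of cliques and rings is an ERGM, while adding an active star destroys the representation. The reason is that when $j$ motifs meet at a cut node, their branches can be reassembled in $j!$ ways.

## 6. Strategic Network Formation

In CJ's mutual consent model, groups meet independently and decide whether to form a subgraph. This produces a SUGM.

In their pairwise model, each member of a subgraph $J\subset g$ receives a payoff $u(J)$. Pairs revise their link by a logistic rule in their joint gain. CJ show (Section 6.2) that the steady state is proportional to $\exp(2\sum_{J\subset g}u(J))$. Say that payoffs have *order $R$* if $u(J)=0$ whenever $e(J)>R$. Taking $u=\beta/2$ gives the following.

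**Corollary 2.** *Under the hypotheses of Theorem 1 or 2, the mutual consent model is within vanishing total variation distance of the steady state of a pairwise model with payoffs of bounded order. Under the hypotheses of Theorem 3, one network distinguishes it from any given pairwise model of bounded order, with error probabilities tending to zero. This is so even if payoffs depend on the identities of the agents.*

The equivalent payoffs depend on $n$ and may involve disconnected subgraphs, so a researcher may have economic reasons to reject them.

## 7. Conclusion

Under (3.1), a SUGM can be described by finitely many observed counts both when incidental motifs are rare and when they are overwhelmingly common, in the senses of Theorems 2 and 1. For a single active clique or ring, the description fails at just one exponent.

Several cases remain open. We do not treat densities that differ from the critical one by an unbounded factor $n^{o(1)}$. Nor do we treat general lists between the ranges of Theorems 1 and 2, or models in which almost no links form directly. Theorem 3 excludes ERGMs but not all SERGMs. Finally, the orders produced by our proofs are large, and we do not know the smallest ones.

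## References

Bollobás, B., S. Janson, and O. Riordan (2011): "Sparse random graphs with clustering," *Random Structures & Algorithms*, 38, 269–323.

Bresler, G., C. Guo, and Y. Polyanskiy (2023): "Algorithmic decorrelation and planted clique in dependent random graphs: the case of extra triangles," arXiv:2305.09995.

Chandrasekhar, A. G., and M. O. Jackson (2014): "Tractable and consistent random graph models," arXiv:1210.7375.

Chandrasekhar, A. G., and M. O. Jackson (2016): "A network formation model based on subgraphs," arXiv:1611.07658.

Ding, W.-Y., and X. Fang (2024): "Second-order approximation of exponential random graph models," arXiv:2401.01467.

Forsström, M. P., N. Gantert, and J. E. Steif (2024): "Poisson representable processes," arXiv:2401.13412.

Hammersley, J. M., and P. Clifford (1971): "Markov fields on finite graphs and lattices," manuscript.

Janson, S. (1994): *Orthogonal Decompositions and Functional Limit Theorems for Random Graph Statistics*, Memoirs of the AMS.

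Spencer, J. (1990): "Counting extensions," *Journal of Combinatorial Theory A*, 55, 247–255.

Wee, T. L. H., and C. Mao (2025): "Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings," arXiv:2512.14567.

Wormald, N. C. (1999): "The differential equation method for random graph processes and greedy algorithms," in *Lectures on Approximation and Randomized Algorithms*, 73–155.

Yau, H.-T. (1991): "Relative entropy and hydrodynamics of Ginzburg–Landau models," *Letters in Mathematical Physics*, 22, 63–80.

## Appendix A. Proofs

Unless stated otherwise, $K$ denotes a copy of a motif, $p_K$ its probability, and $\lambda_K=-\log(1-p_K)$. For a pair $e$, put $\rho=\sum_{K\ni e}\lambda_K$. Since $1-q=(1-p_L)e^{-\rho}$, assumption (3.1) gives $\rho\lesssim q$. Hence, for every nonempty set $J$ of pairs,
$$
\sum_{K\supset J}\lambda_K\lesssim qn^{2-v(J)}.\tag{A.1}
$$
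A *placement* of a set of nodes is an injection into $\{1,\dots,n\}$.

We have $Q(g)=Q(\emptyset)Z(g)$, where $Z(g)$ sums $\prod p/(1-p)$ over all collections of links and motif copies with union $g$. Join two links of $g$ if some motif copy in $g$ contains both, and call the resulting connected classes *clusters*. Then $Z$ is positive and multiplicative over clusters.

### A.1. Proof of Theorem 2

Let $\beta_J=\sum_{I\subset J}(-1)^{e(J)-e(I)}\log Z(I)$, so that $\log Z(g)=\sum_{J\subset g}\beta_J$. By multiplicativity, $\beta_J=0$ unless $J$ is a single cluster.

Define an ERGM by keeping $\beta_J$ for $e(J)\le R$ and giving a very negative coefficient to each single cluster $J$ with $R<e(J)\le R+h$. On networks whose clusters have at most $R$ links, this ERGM is proportional to $Q$. Every other network contains a penalized $J$, so their total mass can be made as small as we like. It remains to show that a cluster with more than $R$ links has $Q$-probability $O(n^{-M})$ when $R$ is large.

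Explore a cluster, starting from one generated link or motif. Let $D$ be the union of the generated subgraphs found so far. If $D$ is not the whole cluster, some copy $K\subset g$ has $J=K\cap D$ nonempty and different from $K$. Add new generated subgraphs that cover $K\setminus J$. Assigning each link to one of them partitions $K\setminus J$ into nonempty parts $I_1,\dots,I_r$, with $1\le r\le h$.

By independence and (A.1), this step multiplies the expected number of explorations by at most a constant times
$$
n^{v(K)-v(J)}\prod_{i=1}^r qn^{2-v(I_i)}.\tag{A.2}
$$

In case (i), write $m=m(K)$. Then $v(K)-v(J)\le(e(K)-e(J))/m$ and $v(I_i)-2\ge(e(I_i)-1)/m$. So (A.2) is at most $(qn^{1/m})^r\le n^{-\varepsilon/m}$.

In case (ii), consider the incidence graph between the nodes of $K$ and the parts $J,I_1,\dots,I_r$. It is connected. It is not a tree, since a node in two parts would then be a cut node. Thus $v(J)-1+\sum_i(v(I_i)-1)\ge v(K)$, and (A.2) is at most $(nq)^r/n\le n^{-1/2}$.

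The expected number of starting points is $O(n^2)$, and each step adds at most $h^2$ links. A large $R$ therefore forces enough steps to give the bound $O(n^{-M})$. ∎

### A.2. A moment bound

Let $g_0$ consist of the directly formed links. For $t\in[0,1]$, add each copy $K$ at rate $\lambda_K$, and let $g_t$ be the current network. Then $g_1$ has law $Q$. The link probability $q_t$ of $g_t$ satisfies $\dot q_t=\rho(1-q_t)$ and $q_t\asymp q$.

For a network $g$ considered at time $t$, put
$$
y_e=\mathbf 1\{e\in g\}/q_t,\qquad x_e=y_e-1,\qquad u_e=y_e+1.
$$
Write $x^S=\prod_{e\in S}x_e$, and likewise for $y$ and $u$.

A *pattern* $B$ is a graph, possibly with isolated nodes, together with a set $A$ of *roots* that spans no link. The other nodes are *free*. Given a placement $\phi$ of the roots, $X_B(\phi)$ counts the extensions of $\phi$ to a placement of $B$ with all links in $g$. Put
$$
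\mu_B=\max_{A\subset S\subset V(B)}n^{v(B)-|S|}q^{e(B)-e(B[S])}.
$$

**Lemma 1.** *Suppose that $\eta=1/(nq^a)\lesssim1$. The following hold for $g_t$, uniformly in $t$.*

*(i) For disjoint sets $S,S'$ of boundedly many pairs, $|\mathrm E\,x^Sy^{S'}|\lesssim\eta^{|S|/h}$.*

*(ii) For fixed $B$ and $k$, $\mathrm E\,X_B(\phi)^k\lesssim\mu_B^k$.*

*Proof.* Call a motif copy *joint* if it contains at least two pairs of $U=S\cup S'$. If $J\subset U$ has at least two pairs and lies in some copy, then (A.1) and $e(J)-1\le a(v(J)-2)$ give $\sum_{K\supset J}\lambda_K\lesssim\eta q^{e(J)}$.

Let $W\subset U$ be the set of pairs covered by the joint copies that form. Covering a given set $W_0$ takes at least $|W_0|/h$ of them. Hence $\Pr(W=W_0)\lesssim\eta^{|W_0|/h}q^{|W_0|}$. Given the joint copies, the pairs of $U\setminus W$ are linked independently, each with probability $q_t(1+O(\eta))$. The conditional expectation of $x^Sy^{S'}$ is therefore $O(q^{-|W|}\eta^{|S\setminus W|})$. Summing over $W$ proves (i).

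In particular, $\Pr(U\subset g_t)\lesssim q^{|U|}$. For (ii), choose the $k$ extensions in turn. If one overlaps the roots and its predecessors in a node set $S$, it has $O(n^{v(B)-|S|})$ positions and at least $e(B)-e(B[S])$ new links. ∎

### A.3. Proof of Theorem 1

Rename $\varepsilon$ so that $nq^a\ge n^{2\varepsilon}$, and put $b=a+\varepsilon$. Since $q\ge1/n$, we have $nq^b\ge n^\varepsilon$. Fix $M\ge1$ and set
$$
\delta_0=n^{-\varepsilon/(3h)},\qquad\delta=n^{-\varepsilon/(4h)},\qquad \ell_0=\lceil(M+2)/\varepsilon\rceil,\qquad r_0=4h\ell_0.
$$
Thus $\delta^{r_0}\le n^{-M-2}$. Lemma 3 will supply an integer $R_0\ge2$ that depends only on $\mathcal H,\varepsilon,M$. All patterns below have at most $N=h+1+2R_0r_0$ nodes.

#### Step 1. Typical networks

Call a pattern *loose* if $e(B[S])\le b|S\setminus A|$ for every node set $S\supset A$. Deleting links preserves looseness. Let $Y_B(\phi)$ be $X_B(\phi)$ divided by $q_t^{e(B)}$ and by the number of placements that extend $\phi$. Define
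$$
\mathrm{Err}_t(g)=\max_{B\text{ loose},\,\phi}|Y_B(\phi)-1|.
$$

Call $g$ *bounded* if $X_B(\phi)\le n^{\varepsilon/2}\mu_B$ for all patterns $B$ and all $\phi$. Subgraphs of a bounded network are bounded. Call $g$ *good* at time $t$ if it is bounded and $\mathrm{Err}_t(g)\le\delta$.

For an integer $k$, to be chosen last, put
$$
\Psi_t(g)=\sum_{B,\phi}\Big(\frac{X_B(\phi)}{n^{\varepsilon/2}\mu_B}\Big)^{2k}+\sum_{B\text{ loose},\,\phi}\Big(\frac{Y_B(\phi)-1}{\delta_0}\Big)^{2k}.
$$
This is an invariant polynomial of bounded degree. If $\Psi_t(g)<1$, then $g$ is bounded and $\mathrm{Err}_t(g)\le\delta_0$.

**Lemma 2.** $\mathrm E\,\Psi_t(g_t)\lesssim n^{N-\varepsilon k/(3h)}$.

*Proof.* Lemma 1(ii) handles the first sum. For the second, expand $y=1+x$. It suffices to show that $\mathrm E\,\bar x^{2k}\lesssim n^{-\varepsilon k/h}$, where $\bar x$ is the average of $x^B$ over all placements extending $\phi$, and $B$ is loose with at least one link.

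List $2k$ placements in order. Let $o$ be the number of times a free node lands on a node already used. Lists with a given $o$ make up a fraction $O(n^{-o})$ of all lists. By looseness, they repeat links at most $bo$ times. A power $x_e^j$ is an affine function of $y_e$ with coefficients $O(q^{1-j})$. At least $2k-2o$ of the placements share no free node with another, and each of these has an unrepeated link.

By Lemma 1(i), these lists contribute at most a constant times
$$
(nq^b)^{-o}\,n^{-\varepsilon(k-o)_+/h}\le n^{-\varepsilon k/h}.\qquad∎
$$

We record two facts about a bounded network with $\mathrm{Err}_t\le1$.

First, let $B$ be loose. Making one of its free nodes a root shows that
$$
\text{extensions using a given non-root node contribute }O(n^{-\varepsilon/2})\text{ to }Y_B(\phi).\tag{A.3}
$$
In particular, deleting a link changes $\mathrm{Err}_t$ by $O(n^{-\varepsilon/2})$.

Second, let $J$ be a subgraph of a motif $K$ that has at least one link and may have isolated nodes. For any placement of $J$,
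$$
n^{2-v(K)}q^{1-e(J)}\sum u^{K\setminus J}\lesssim n^{-\varepsilon(v(J)-2)},\tag{A.4}
$$
where the sum is over placements of the remaining nodes. To see this, we may take $J$ to be induced, because $u_e\lesssim1/q$. Expand $u=1+y$. If $v(J)=2$, the resulting patterns are loose and the left side is $O(1)$. If $v(J)\ge3$, boundedness bounds the left side by a constant times
$$
n^{\varepsilon/2}\max_{S\supset V(J)}n^{2-|S|}q^{1-e(K[S])}\le n^{\varepsilon/2-2\varepsilon(v(J)-2)}.
$$

#### Step 2. The terms of the expansion

A *scaffold* $D$ is a nonempty finite collection of motif copies, with repetition allowed, that is connected through shared links. We write $v(D)$ and $e(D)$ for the numbers of nodes and links in its union.

Given any link $f$ of $D$, we can order the copies $K_1,K_2,\dots$ so that $f\in K_1$ and each later copy shares a link with an earlier one. Let $J_1=f$. For $i>1$, let $J_i$ consist of the nodes and links that $K_i$ shares with earlier copies. Define the *level* and the *weight*
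$$
\ell(D)=2+\sum_i(v(K_i)-2)-v(D)=\sum_i(v(J_i)-2),
$$
$$
\omega(D)=q^{e(D)}\prod_in^{2-v(K_i)}q^{1-e(K_i)}=q\prod_in^{2-v(K_i)}q^{1-e(J_i)}.
$$
Then $n^{v(D)}\omega(D)=n^{2-\ell(D)}q^{1-\alpha}$, where $\alpha=\sum_i(e(J_i)-1)\le a\ell(D)$.

Call $(F,\ell)$ *admissible* if $F$, possibly empty, is a subgraph of a scaffold of level $\ell$. Among these scaffolds fix a *witness* $D$ with the largest $\alpha$. This choice does not depend on $n$. Put
$$
w(F,\ell)=n^{v(D)-v(F)}\omega(D),\qquad\sigma_F=\sum_{\text{placements of }F}x^F.
$$
Note that $w(F,0)=qn^{2-v(F)}$ and that $w(F,\ell)\le n^{2-v(F)}$.

If $(F,\ell)$ is admissible and $F$ is nonempty, then
$$
e(F)-1\le a\,(v(F)-2+\ell).\tag{A.5}
$$
Indeed, start the ordering at a link $f$ of $F$. Let $S_i=V(J_i)\cup(V(F)\cap V(K_i))$. The copy $K_i$ brings at most $e(K_i[S_i])-1\le a(|S_i|-2)$ new links of $F\setminus f$. Summing over $i$ gives (A.5).

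We write $\partial_e$ for the derivative of a multilinear polynomial with respect to $x_e$.

**Lemma 3.** *Let $(F,\ell)$ be admissible with $v(F)\le N$. Let $g$ be bounded with $\mathrm{Err}_t\le1$, and write $w=w(F,\ell)$.*

*(i) $w\sum_{\text{placements}}u^F\lesssim n^{2-\varepsilon\ell}$ and $w|\partial_e\sigma_F|\lesssim qn^{-\varepsilon\ell}$.*

*(ii) If $\ell=0$ and $e(F)\ge2$, then $w|\partial_e\sigma_F|\lesssim q\,\mathrm{Err}_t$.*

*(iii) There is an $R_0$, independent of $N$, with the following property. If $g$ is good, and either $\ell>\ell_0$ or $e(F)>R_0$, then $w|\sigma_F|\lesssim n^{-M}$.*

*Proof.* (i) Place a link $f$ of the witness $D$ on the pair $e$. Apply (A.4) to the copies from last to first. This gives $\omega(D)\sum u^{D\setminus f}\lesssim qn^{-\varepsilon\ell}$. Both claims follow, since $u\ge\max(1,|x|)$ and $qu_e\lesssim1$.

(ii) For $f\in F$, root $F\setminus f$ at the ends of $f$. By (A.5), applied to subgraphs of $F$, this pattern is loose. Expanding $x=y-1$ writes the average of $x^{F\setminus f}$ as an alternating sum of terms $Y_B=1+O(\mathrm{Err}_t)$. The ones cancel because $F\setminus f$ is nonempty.

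(iii) For $\ell>\ell_0$, use (i). Now let $\ell\le\ell_0$ and $v=v(F)$. We find $r_0$ separate pieces of $F$, each of which yields a factor $\delta$.

*Cutting $F$.* For each $i>1$, choose one link of $J_i$, and take an earlier copy containing it as the parent of $K_i$. The nodes of the $J_i$ that are not ends of the corresponding chosen link number at most $\ell_0$ in all. Adding these nodes to every set $V(K_i)$ gives a tree decomposition of $D$, with bags of size at most $\tau=h+1+\ell_0$.

Let $L=\lceil2b\tau/\varepsilon\rceil$. Repeatedly take a lowest bag whose subtree holds more than $L$ remaining nodes of $F$. Delete the nodes of that bag, and set aside the rest of the subtree. In total this deletes at most $\tau v/L\le\varepsilon v/(2b)$ nodes of $F$. It leaves components $C$ with at most $L$ nodes each.

*Finding the pieces.* Let $e^*(C)$ count the links of $F$ that meet $C$. By (A.5),
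$$
\sum_C\big(b|C|-e^*(C)\big)\ge bv-\varepsilon v/2-a(v+\ell_0)=\varepsilon v/2-a\ell_0.
$$
Each summand is at most $bL$. Also by (A.5), $v$ is large when $e(F)$ is. So if $R_0$ is large enough, at least $r_0$ components satisfy $e^*(C)\le b|C|$.

In each of $r_0$ such components, choose a minimal nonempty subset $C_i$ with $e^*(C_i)\le b|C_i|$. Let $T$ be the set of nodes of $F$ outside these pieces. The links meeting $C_i$ form a pattern with roots $T$ and free nodes $C_i$. This pattern is loose: by minimality, a nonempty $C'\subset C_i$ spans, together with the roots, $e^*(C_i)-e^*(C_i\setminus C')\le b|C'|$ of its links.

*Summing over the pieces.* Fix a placement of $T$. Write the condition that the pieces are placed disjointly as $\prod_{i<j}(1-\mathbf 1\{C_i\text{ and }C_j\text{ collide}\})$, and expand. Each term is a graph on the pieces, and the sum over placements factors over the components of this graph.

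An isolated piece contributes $O(\delta n^{|C_i|})$, by the cancellation in (ii). For a component with $j\ge2$ pieces, use $|x|\le u$ and place the pieces along a spanning tree. By (A.3), the component contributes $O(n^{-(j-1)\varepsilon/2})=O(\delta^j)$ times the product of its factors $n^{|C_i|}$.

Now sum over placements of $T$ and use (i). The result is $w|\sigma_F|\lesssim\delta^{r_0}n^2\le n^{-M}$. ∎

#### Step 3. An approximate solution of the forward equation

Let $\mathcal I$ be the finite set of admissible pairs with $\ell\le\ell_0$ and $e(F)\le R_0$, leaving out those with $\ell=0$ and $e(F)\le1$. For coefficients $\theta(t)$ with $\theta(0)=0$, put
$$
\Phi_t=\sum_{(F,\ell)\in\mathcal I}\theta_{F,\ell}(t)\,w(F,\ell)\,\sigma_F,\qquad
\pi_t(g)=q_t^{e(g)}(1-q_t)^{\binom n2-e(g)}e^{\Phi_t(g)}.
$$
Then $\pi_0$ is the law of $g_0$. The relative error in the forward equation is
$$
\mathcal R_t(g)=\sum_{K\subset g}\lambda_K\sum_{\emptyset\ne I\subset K}\frac{\pi_t(g\setminus I)}{\pi_t(g)}-\sum_{K\not\subset g}\lambda_K-\partial_t\log\pi_t(g).\tag{A.6}
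$$

**Lemma 4.** *There are continuously differentiable coefficients $\theta$, bounded uniformly in $n$ and $t$, such that $|\mathcal R_t(g)|\lesssim n^{-M}$ whenever $g$ is good at time $t$.*

*Proof.* Let $s=(1-q_t)/q_t$. Let $\Delta_K$ denote the change in a function when the pairs of $K$ are resampled independently with link probability $q_t$. Let $\mathrm E_K$ be the expectation over this resampling. Since $\partial_tx_e=-\rho sy_e$,
$$
\partial_t\log\pi_t=\rho\sum_ex_e-\rho s\sum_ey_e\partial_e\Phi_t+\sum_{\mathcal I}\dot\theta\,w\,\sigma_F.
$$
The first two terms of (A.6) together equal $\sum_K\lambda_K(y^K\mathrm E_Ke^{\Delta_K\Phi_t}-1)$. Expanding the exponential gives $\mathcal R_t=\mathcal G-\sum_{\mathcal I}\dot\theta\,w\,\sigma_F$ plus a Taylor remainder, where
$$
\mathcal G=\sum_K\lambda_K\Big\{y^K-1-\sum_{e\in K}x_e+s\sum_{e\in K}y_e\partial_e\Phi_t+\sum_{r=1}^{r_0}\frac{y^K\,\mathrm E_K(\Delta_K\Phi_t)^r}{r!}\Big\}.
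$$

*The form of $\mathcal G$.* Expand $\Phi_t$ into monomials. A term of $\mathcal G$ is indexed by a copy $K$ and by $r\ge0$ placed graphs $F_1,\dots,F_r$ with levels $\ell_i$, each sharing a link with $K$. We count the terms containing $\partial_e\Phi_t$ with those for $r=1$. Let $U=K\cup\bigcup_iF_i$.

Write the term as a multilinear polynomial in $(x_e)_{e\in U}$. On the event $K\subset g$, each link of $F_i\cap K$ gives a numerical factor $O(1/q)$. Outside $K$, a power $x_e^j$ is affine in $x_e$ with coefficients $O(q^{1-j})$. Finally, $y^K=\sum_{I\subset K}x^I$.

Sum over all relabelings of the term. Each $F'\subset U$ then contributes $\sigma_{F'}\prod_i\theta_{F_i,\ell_i}$ times a coefficient of order at most
$$
n^{v(U)-v(F')}\cdot qn^{2-v(K)}\cdot q^{\,e(U)-e(K)-\sum_ie(F_i)}\prod_iw(F_i,\ell_i).\tag{A.7}
$$

Attach to each $F_i$ its witness $D_i$, using fresh nodes outside $F_i$. Together with $K$, these form a scaffold $D$ with
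$$
v(D)=v(U)+\sum_i(v(D_i)-v(F_i)),\qquad e(D)\le e(U)+\sum_i(e(D_i)-e(F_i)).
$$
Hence (A.7) is at most $n^{v(D)-v(F')}\omega(D)\le w(F',\ell')$, where
$$
\ell'=\ell(D)=\sum_i\ell_i+\Big[v(K)+\sum_i(v(F_i)-2)-v(U)\Big].\tag{A.8}
$$
The bracket is nonnegative. We assign the contribution to the pair $(F',\ell')$.

Thus $\mathcal G=\sum G_{F,\ell}(t,\theta)\,w(F,\ell)\,\sigma_F$. The sum has boundedly many terms, all with $v(F)\le N$. Each $G_{F,\ell}$ is a polynomial in $\theta$ whose coefficients are bounded and continuous in $t$. Define $\theta$ by
$$
\dot\theta_{F,\ell}=G_{F,\ell}(t,\theta),\qquad (F,\ell)\in\mathcal I.
$$
We must show that the solution stays bounded on all of $[0,1]$.

*Level zero.* If $\ell'=0$, then all $\ell_i=0$ and the bracket in (A.8) vanishes. So each $F_i$ meets $K$ and the earlier $F_j$ only in the two ends of one link $e_i\in K$. The monomials produced are $x^I\prod_ix^{F_i\setminus e_i}$ with $I\subset K$, and
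$$
e(F')=|I|+\sum_i(e(F_i)-1).
$$
If $r=0$, then $|I|\ge2$. If $r=1$, the identity $y_ex_e=sy_e$ shows that the two contributions add up to a multiple of
$$
-s\,y_{e_1}\big(y^{K\setminus e_1}-1\big)\,x^{F_1\setminus e_1},
$$
so $|I|\ge1$.

Every $F_i$ of level zero has at least two links. It follows that $e(F')\ge2$, so the pairs of level zero with at most one link never arise. It also follows that $e(F_i)\le e(F')$, with equality for at most one $i$ when $e(F')\ge3$. Therefore the equations with $e(F')=j\ge3$ form a linear system, once the coefficients with fewer than $j$ links are known.

*Level zero, two links.* Write this part of $\Phi_t$ as $\sum_{\{e,f\}}\Theta_{ef}x_ex_f$. Here $\Theta_{ef}=\Theta_1/n$ for adjacent pairs and $\Theta_{ef}=\Theta_2/n^2$ for disjoint pairs. The array $\Lambda_{ef}=\sum_{K\ni e,f}\lambda_K$, for $e\ne f$, has the same form, with $0\le\Lambda_1,\Lambda_2\lesssim q$.

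On the event $K\subset g$, the moment $\mathrm E_K[\Delta_Kx_e\,\Delta_Kx_f]$ is $s^2$ for $e\ne f$ and $s/q_t$ for $e=f$. The terms with $r=0,1,2$ therefore give
$$
\dot\Theta=\Lambda-s(\Lambda\Theta+\Theta\Lambda)+s^2\,\Theta\Lambda\Theta+\frac{\rho s}{q_t}\,\Theta^2.
$$
These are matrix products, with the terms that have extra coincidences of nodes left out, since those belong to higher levels. Counting the choices for the middle link shows that, up to relative errors $O(1/n)$ in the coefficients, such arrays multiply by the rule
$$
(A_1,A_2)(B_1,B_2)=\big(A_1B_1,\ 4A_1B_1+2A_1B_2+2A_2B_1+\tfrac12A_2B_2\big).
$$

Both $A_1$ and $2A_1+A_2/2$ are multiplicative under this rule. In these two coordinates the system splits into scalar equations
$$
\dot\vartheta=l\,(1-s\vartheta)^2+\frac{\rho s}{q_t}\,\vartheta^2,\qquad\vartheta(0)=0,\qquad0\le l\lesssim q.
$$
Since $\dot s=-\rho s/q_t$, the solution is $\vartheta=(1-1/V)/s$, where
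$$
\dot V=-\frac{\rho}{q_t}(V-1)+sl,\qquad V(0)=1.
$$
Clearly $V\ge1$, so $0\le\vartheta<1/s\lesssim q$. The equations for $\Theta_1/q$ and $\Theta_2/q$ have bounded coefficients. By Gronwall's inequality, the errors $O(1/n)$ leave their solutions bounded for large $n$. These two quantities are constant multiples of the two coefficients $\theta$ in question. Induction on the number of links now bounds all coefficients of level zero.

*Higher levels.* Let $\ell'\ge1$. By (A.8), each monomial of $G_{F',\ell'}$ contains at most one variable of level $\ell'$ and none of a higher level. So each level is a linear system with bounded coefficients, given the lower levels. Hence $\theta$ is bounded.

*The error.* Let $g$ be good, and let $I\subset K\subset g$. Delete the links of $I$ one at a time. Each deletion changes one $x_e$ by $1/q_t$. By Lemma 3(i)–(ii) and (A.3),
$$
|\Phi_t(g\setminus I)-\Phi_t(g)|\lesssim\mathrm{Err}_t(g)+n^{-\varepsilon/2}\lesssim\delta.\tag{A.9}
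$$
Lemma 3(i) also gives $\sum_K\lambda_Ky^K\lesssim n^2$. The Taylor remainder is therefore $O(n^2\delta^{r_0})=O(n^{-M})$. The remaining terms of $\mathcal G$ have $\ell>\ell_0$ or $e(F)>R_0$, and Lemma 3(iii) applies to them. ∎

#### Step 4. Running the process backwards

Start from a network $g$ at time 1 and let time decrease. For each copy $K$ in the current network $g'$ and each nonempty $I\subset K$, delete $I$ at rate $\lambda_K\pi_t(g'\setminus I)/\pi_t(g')$. Write $\mathrm E^{\leftarrow}_g$ for expectation under this chain. For every set $\mathcal E$ of paths,
$$
\Pr(g_1=g,\ \mathcal E)=\pi_1(g)\,\mathrm E^{\leftarrow}_g\Big[\mathbf 1_{\mathcal E}\exp\int_0^1\mathcal R_t(g_t)\,dt\Big].\tag{A.10}
$$
To verify this, divide the forward density of a path by its backward density. The initial law and the jump rates contribute $\pi_0(g_0)\prod_{\text{jumps}}\pi_t(g_t)/\pi_t(g_{t-})$. This telescopes to $\pi_1(g)\exp(-\int\partial_t\log\pi_t(g_t)\,dt)$. The holding times contribute the other two terms of (A.6).

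**Lemma 5.** *If $g$ is bounded and $\mathrm{Err}_1(g)\le\delta_0$, then with probability $1-O(n^{-M})$ the backward chain is good at all times.*

*Proof.* Deletions preserve boundedness. Stop the chain when $\mathrm{Err}_t$ first exceeds $\delta$, and write $\epsilon_t=\mathrm{Err}_t+n^{-\varepsilon/2}$.

For $e\in K$ we have $\sum_{I:\,e\in I\subset K}s^{|I|}=sq_t^{1-e(K)}$. A motif rooted at one of its links gives a loose pattern. So by (A.9), each link present is deleted at rate $\rho s(1+O(\epsilon_t))$. By (A.4), two given links are deleted together at rate $O(n^{-\varepsilon})$.

Let $B$ be loose. Since $\rho s=O(1)$, each extension counted by $X_B(\phi)$ is destroyed at rate $e(B)\rho s+O(\epsilon_t)$. The main term equals $\partial_t\log q_t^{e(B)}$. Hence $Y_B(\phi)$ has drift $O(\epsilon_t)$.

The jumps of $Y_B(\phi)$ are $O(n^{-\varepsilon/2})$ by (A.3). Their sizes sum to $O(1)$, because $X_B(\phi)$ only decreases and $q_t\asymp q$. The martingale part thus has quadratic variation $O(n^{-\varepsilon/2})$. Apply the Burkholder–Davis–Gundy inequality with a high moment, and take a union bound over $B$ and $\phi$. With probability $1-O(n^{-M})$, all these martingales stay below $n^{-\varepsilon/5}\le\delta_0$ in absolute value.

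On that event, $\mathrm{Err}_t\lesssim\delta_0+\int_t^1\mathrm{Err}_{t'}\,dt'$ up to and including the stopping time. Gronwall's inequality gives $\mathrm{Err}_t\lesssim\delta_0=o(\delta)$, so the chain is never stopped. ∎

#### Step 5. The ERGM

By Lemma 2, we can choose $k$ so that $\mathrm E\,\Psi_t(g_t)\lesssim n^{-2M-R_0-4}$. Let $\mathcal E$ be the set of paths that are good at all times.

The forward process lies in $\mathcal E$ with probability $1-O(n^{-M})$. To see this, take a grid of times with spacing of order $n^{-M-4}$. The total jump rate is $O(n^2)$. So with probability $1-O(n^{-M})$, no interval of the grid contains two jumps, and $\Psi_t(g_t)<1$ at every grid time. Each state of the path then equals the state at an adjacent grid time, and is good.

Lemmas 4 and 5 and identity (A.10) give
$$
Q(g)\ge(1-O(n^{-M}))\,\pi_1(g)\quad\text{whenever }\Psi_1(g)<1,\tag{A.11}
$$
$$
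\Pr(g_1=g,\ \mathcal E)\le(1+O(n^{-M}))\,\pi_1(g)\quad\text{for all }g.\tag{A.12}
$$

Define
$$
\pi(g)=\pi_1(g)\exp\big(-n^{R_0+3}\,\Psi_1(g)\big).
$$
Its logarithm is an invariant polynomial whose degree is bounded in terms of $\mathcal H,\varepsilon,M$.

On every network, $|\Phi_1|\lesssim n^{R_0+2}$. So the networks with $\Psi_1\ge1$ have total $\pi$-mass at most $e^{-n}$ for large $n$. With (A.11), this gives $\sum_g\pi(g)\le1+O(n^{-M})$. On the other hand, by (A.12) and Markov's inequality,
$$
\sum_g\min(\pi(g),Q(g))\ge(1-O(n^{-M}))\Pr\big(\mathcal E,\ \Psi_1(g_1)\le n^{-M-R_0-3}\big)=1-O(n^{-M}).
$$
Normalizing $\pi$ therefore gives an ERGM within $O(n^{-M})$ of $Q$. ∎

### A.4. Two lemmas for the separation results

**Lemma 6.** *Fix a collection $\mathcal C$ of distinct links and motif copies on a finite node set. Suppose that every nonempty subcollection $\mathcal C'$ satisfies $n^{v(\cup\mathcal C')}\prod_{\mathcal C'}p\to\infty$. Then adding a uniformly placed copy of $\mathcal C$ to the generated subgraphs changes their law by $o(1)$ in total variation.*

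*Proof.* The likelihood ratio is $X/\mathrm EX$, where $X$ counts the placements of $\mathcal C$ all of whose members were generated. Classify pairs of placements by their common members. The variance of the ratio is then at most a constant times $\sum_{\mathcal C'}(n^{v(\cup\mathcal C')}\prod_{\mathcal C'}p)^{-1}$, which tends to zero. ∎

**Lemma 7.** *Fix $k\ge1$ and $c_1>0$, and let $P_n$ be distributions on networks. Suppose that for every $N$ there are random networks $g^z$, indexed by arrays $z\in\{0,1\}^{N\times k}$, and a random set of "clean" rows, with the following properties as $n\to\infty$.*

*(a) Each $g^z$ has law within $o(1)$ of $Q$.*

*(b) Up to an error $o(1)$, the number of clean rows stochastically dominates a binomial $(N,c_1)$ variable.*

*(c) Fix the entries of the other rows. Then, wherever $P_n(g^z)>0$,*
$$
\log\frac{Q(g^z)}{P_n(g^z)}=\kappa\sum_{i\text{ clean}}\prod_{j=1}^kz_{ij}+(\text{a polynomial in }z\text{ of degree less than }k),
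$$
*with $|\kappa|\ge c_1$.*

*Then $d_{TV}(P_n,Q)\to1$.*

*Proof.* Suppose that $\sum_g\min(P_n(g),Q(g))\ge4\alpha>0$ along a subsequence. Let $\mathcal A=\{|\log(Q/P_n)|\le C\}$. Then $Q(\mathcal A)\ge4\alpha-2e^{-C}\ge3\alpha$ for a large constant $C$.

Fix $t$, and take $N$ and then $n$ large. By (a) and (b), some realization has at least $t$ clean rows and has $g^z\in\mathcal A$ for a fraction at least $\alpha$ of the arrays. Keep $t$ clean rows free, and fix the other rows so that this fraction is still at least $\alpha$.

Draw independent uniform arrays $z^0,z^1\in\{0,1\}^{t\times k}$. Form the $2^k$ arrays that take each column from one or the other. Applying the Cauchy–Schwarz inequality once per column (the standard box inequality) shows that all of them lead to $\mathcal A$ with probability at least $\alpha^{2^k}$.

The alternating sum over these arrays annihilates every polynomial of degree less than $k$. So on that event,
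$$
\Big|\sum_{i=1}^t\prod_{j=1}^k(z^1_{ij}-z^0_{ij})\Big|\le2^kC/c_1.
$$
The summands are independent, identically distributed and nondegenerate. By the central limit theorem, the probability of this inequality tends to zero as $t\to\infty$. This is a contradiction. ∎

### A.5. Proof of Theorem 3

Write $m=m(H)$. Since $H$ contains a cycle, $m>1$. Fix $k>\max(R,1)$. A *book* now consists of $k$ copies of $H$, its pages, that share one link, its spine, and are otherwise node-disjoint.

*The pages are the only copies of $H$ in a book.* First, $H$ has no cut node. Splitting at one would give $e(H)-1\le m(v(H)-3)+1<m(v(H)-2)$. So a copy of $H$ that uses non-spine links of several pages contains both ends of the spine.

For each page $i$ that the copy uses, let $J_i$ be its part in that page together with the spine. Each $J_i$ is a proper subgraph of a page. Strict balance gives
$$
e(H)-1\le\sum_i(e(J_i)-1)<m\sum_i(v(J_i)-2)=m(v(H)-2),
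$$
which is impossible.

*The construction.* Draw $g$ from $Q$, and place $N$ node-disjoint books uniformly at random. Mark one non-spine link in each page. Let $g^z$ consist of $g$, all unmarked links of the books, and the marked link of page $j$ of book $i$ whenever $z_{ij}=1$.

A book is a scaffold of level zero. By (A.5), each of its nonempty subgraphs $J$ has $n^{v(J)}p_L^{e(J)}\gtrsim n^2q\to\infty$. Lemma 6, applied to the added links, gives (a).

*Clean rows.* Call a pair $f$ *open* if $f\notin g$ and $g\cup\{f\}$ has no copy of $H$ containing $f$. Let $\psi(g)$ be the fraction of placements of a book all of whose pairs are open.

A given placement fails to be open only if one of a family of increasing events occurs. By Lemma 1(i), each event has probability $o(1)$, and their probabilities sum to $O(q+n^{v(H)-2}q^{e(H)-1})=O(1)$. Harris's inequality gives $\mathrm E\psi\gtrsim1$.

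Next we bound the variance of $\psi$. Suppose one link or motif copy $K$ is added to the generated subgraphs. A pair that ceases to be open either lies in $K$ or completes a copy of $H$ that shares a link with $K$. The number of such pairs is at most a constant plus a bounded sum of counts $X_B$. Here $B$ comes from $H$ minus one link, rooted at the nodes lying in $K$. Balance and $nq^m\asymp1$ give $\mu_B\lesssim1/q$.

By Lemma 1(ii), the change in $\psi$ has second moment $O((n^2q)^{-2})$. The formation probabilities of all links and copies sum to $O(n^2q)$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\psi\lesssim1/(n^2q)\to0$.

Now consider copies of $H$ in the union of $g$ and the books that are not pages and use at least two book links. The book links of such a copy form a proper subgraph $J$ of $H$. For each $J$, the expected number of these copies is $O(n^{v(H)-v(J)}q^{e(H)-e(J)})$, which is $o(1)$ by strict balance.

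When there is no such copy, call row $i$ clean if all pairs of book $i$ are open. Given $g$, the placements are independent up to an error $o(1)$. Since $\psi(g)$ is bounded below with probability tending to one, (b) holds.

*The likelihood.* The links of a clean book lie in no copy of $H$ other than its pages. The book therefore contributes its own factor to $Z(g^z)$. Put $\xi=p_H/((1-p_H)p_L^{e(H)})$. Since $H$ is active, $\xi\asymp1$. The computation behind (2.2) shows that the logarithm of the factor is
$$
(\text{affine in }z_{i1},\dots,z_{ik})+\log\Big(1+\xi\sum_jz_{ij}\Big)+o(1),
$$
and it is the same function for every clean row.

The coefficient $\kappa$ of $\prod_jz_{ij}$ is thus, up to $o(1)$, the $k$th forward difference of $x\mapsto\log(1+\xi x)$ at zero. The $k$th derivative of this function has constant sign and is bounded away from zero on $[0,k]$. So $\kappa$ is bounded away from zero.

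Finally, $\log P_n(g^z)$ has degree at most $R<k$ in $z$. This is (c), and Lemma 7 completes the proof. ∎

### A.6. Proof of Theorem 4

The first claim is Theorem 2(ii). For the second, let $H$ be the union of two connected graphs, each with a link, that share exactly one node. It is enough to argue along subsequences on which $np_L$ and all the numbers $n^{v(H')-1}p_{H'}$, for $H'\in\mathcal H$, converge. Their limits are positive.

Let $B_j$ consist of $j$ copies of $H$ glued at the cut node, with $B_0$ a single node. Any cover of $B_j$ by links and motif copies $K$ has $\sum(v(K)-1)\ge v(B_j)-1$. So $n^{v(B_j)-1}Z(B_j)$ converges to a limit $\zeta_j$, to which only the covers attaining equality contribute.

Such a cover has $O(j)$ members, each chosen from polynomially many candidates. Hence $\log\zeta_j=O(j\log j)$. Matching the $j$ copies of one half of $H$ with the $j$ copies of the other half gives $j!$ such covers. Hence $\log\zeta_j\ge\log j!-O(j)$.

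It follows that $\log\zeta_j$ is not a polynomial in $j$. By Newton's interpolation formula, there is an $r>\max(R,1)$ with
$$
\sum_{j=0}^r(-1)^j\binom rj\log\zeta_j\ne0.\tag{A.13}
$$
Let $W_0$ be the disjoint union of $\binom rj$ copies of $B_j$ over all even $j\le r$. Let $W_1$ be the same union over odd $j$.

The number $v(B_j)$ is affine in $j$. For connected $F$ with $e(F)\le R$, the number of homomorphisms from $F$ to $B_j$ is a polynomial in $j$ of degree at most $R$. Thus $W_0$ and $W_1$ have equally many nodes and equally many homomorphisms from each such $F$.

Homomorphism counts multiply over the components of $F$, and $S_F$ is a linear combination of homomorphism counts of quotients of $F$. Consequently, if some components of a network form $W_0$, replacing them by $W_1$ preserves every $S_F$ with $e(F)\le R$. It therefore preserves $P_n$. But it changes $\log Q$ by an amount with a nonzero limit, by (A.13), because the powers of $n$ cancel.

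Draw $g$ from $Q$ and choose $N$ disjoint random sets of $v(W_0)$ nodes. For $z\in\{0,1\}^N$, obtain $g^z$ by adding a uniformly placed $W_{z_i}$ on the $i$th set. Every nonempty subcollection of the added copies of $H$ has $n^v\prod p\gtrsim n$. So Lemma 6 gives (a).

Call row $i$ clean if all nodes of the $i$th set are isolated in $g$. Each node is isolated with probability bounded away from zero. By (A.1), the isolation events of two nodes have covariance $O(1/n)$. So with probability tending to one, a fixed positive fraction of the nodes is isolated. This gives (b).

The replacement property gives (c) with $k=1$. Lemma 7 completes the proof. ∎
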